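# Two orderings suffice for the Partial Ordering Continual Reassessment Method when the first cohort is large and the highest combinations are too toxic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Partial Ordering Continual Reassessment Method (POCRM) searches for the maximum tolerated combination (MTC) using a list of toxicity orderings. Current consistency theory asks this list to contain, for every scenario, an ordering that places exactly the less toxic combinations before the MTC. On square grids such lists grow exponentially. We show that two orderings are enough for correct selection with any prescribed probability below one. The power model, equal prior weights and the allocation rule are kept. We choose the skeleton and enlarge the first cohort, which receives the lowest combination. The result holds on every two-drug grid with at least four levels per drug, under three conditions: one combination is on target and the rest are separated from the target and from zero, eight combinations in the top corner are too toxic, and the two neighbours of the highest combination have separated toxicities. The required sample size is polynomial, although far beyond practical use. On the same scenarios, the existing criterion still demands exponentially many orderings, and a single ordering fails under every fixed skeleton as the first cohort grows.

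## 1 Introduction

In a phase I trial of two drugs, toxicity is assumed to increase with each dose, but this leaves many pairs of combinations unordered. The POCRM of Wages, Conaway and O'Quigley (2011) fits the Continual Reassessment Method (CRM; O'Quigley, Pepe and Fisher, 1990) under several complete orderings and follows the one that fits best. Wages and Conaway (2013) proposed a default list of six, which includes the orderings by rows and by columns.

For a known ordering, Shen and O'Quigley (1996) gave conditions for the consistency of the CRM. Cheung and Chappell (2002) conjectured that weaker conditions suffice, and Azriel (2012) proved this. Some restriction on the scenarios is unavoidable for designs that settle on one dose (Azriel, Mandel and Rinott, 2011).

The closest work to ours is Chen and Mozgunov (2024), who developed consistency conditions for the POCRM. They introduced the *correct ordering group* of a scenario, and they treat the inclusion of one of its members as a requirement for consistency. Orderings are then specified by covering the correct groups of all scenarios of interest. Six orderings do this on a $3\times3$ grid, but the number grows exponentially with the side of the grid (Proposition 4).

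We ask how short the list can be if the aim is correct selection itself. For the scenarios described in the abstract and a large first cohort, the answer is two on every grid with at least four levels per drug. Slightly modified row and column orderings, with one common skeleton, have an error probability that decays exponentially in the size $n_0$ of the first cohort (Theorem 2). With one ordering and any fixed skeleton, the error probability tends to one under some scenario as $n_0$ grows (Theorem 5). Under a further condition, two orderings also suffice for any number of drugs (Theorem 3).

The proof uses two wrong models that take turns to fit best. Such alternation is known in the theory of misspecified learning (Esponda and Pouzo, 2016; Dai, Chen and Qian, 2026). Here it is arranged so that one ordering releases the other from each wrong resting place, until the MTC is reached.

## 2 Motivating setting

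Let $d_{i,j}$ combine level $i$ of drug A with level $j$ of drug B. Table 1 shows a scenario with target $0.30$ and the two orderings constructed in Section 5. Both are wrong about the MTC $d_{2,2}$: $\mathcal O_1$ puts the overdose $d_{4,1}$ before it, and $\mathcal O_2$ does the same with $d_{1,4}$.

| | Toxicity, $i=1,\dots,4$ | Position in $\mathcal O_1$ | Position in $\mathcal O_2$ |
|---|---|---|---|
| $j=4$ | 0.40, 0.50, 0.65, 0.80 | 11, 13, 15, 16 | 4, 8, 14, 16 |
| $j=3$ | 0.20, 0.45, 0.55, 0.75 | 9, 10, 12, 14 | 3, 7, 12, 15 |
| $j=2$ | 0.15, **0.30**, 0.50, 0.60 | 5, **6**, 7, 8 | 2, **6**, 10, 13 |
| $j=1$ | 0.10, 0.15, 0.20, 0.40 | 1, 2, 3, 4 | 1, 5, 9, 11 |

*Table 1: A scenario in which neither ordering is in the correct group.*

Suppose the CRM descends $\mathcal O_2$ from the top. On its own, it stalls between $d_{3,1}$ and $d_{3,2}$, which are consecutive and lie on opposite sides of the target. These two combinations are four places apart in $\mathcal O_1$. With a nearly flat skeleton, data on them therefore favour $\mathcal O_1$.

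The skeleton is designed so that $\mathcal O_1$, when selected, recommends the overdose $d_{2,4}$. Outcomes there restore $\mathcal O_2$ and also move its recommendation downwards. Repeating this carries $\mathcal O_2$ past $d_{3,1}$ and on to the MTC, where the design stays.

## 3 Background

### 3.1 The POCRM

There are $k$ partially ordered combinations, with a lowest one $d_{\min}$. The target is $\theta_0\in(0,1)$, and $R(d)$ is the toxicity probability of $d$. We call $d$ an *underdose* if $R(d)<\theta_0$ and an *overdose* if $R(d)>\theta_0$.

**Definition 1 (Separated scenario).** A scenario $R$ is *$\delta$-separated* if it is strictly increasing in the partial order, takes values in $[\delta,1)$, and has an MTC $d^*$ with $R(d^*)=\theta_0$ and $|R(d)-\theta_0|\ge\delta$ for all $d\ne d^*$.

An ordering $\mathcal O_m$ lists all combinations and respects the partial order. Its $l$th entry is $\mathcal O_m[l]$, and $\sigma_m(d)$ is the position of $d$. Given a skeleton $0<\alpha[1]<\dots<\alpha[k]<1$, the working model is
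$$\psi_m(d,a)=\alpha[\sigma_m(d)]^a,\qquad a>0 .$$

Patient $n$ receives $x_n$ and has binary outcome $Y_n$. In stage 1, a cohort of $n_0$ patients receives $d_{\min}$. If their outcomes are all equal, stage 1 may continue in any way. This event is included in our error bounds.

In stage 2, patients enter one at a time. The orderings have equal prior weights, so the one with the largest maximised likelihood is selected. It recommends the combination whose fitted toxicity is closest to $\theta_0$, and the next patient receives that combination. Ties are broken arbitrarily. With $N$ patients, the probability of correct selection (PCS) is $\mathrm{pr}(x_{N+1}=d^*)$.

This is the design studied by Chen and Mozgunov (2024), except that the first cohort may be larger than the later ones.

### 3.2 Correct ordering groups

An ordering is in the *correct group* of $R$ if the combinations it places before $d^*$ are exactly the underdoses (Chen and Mozgunov, 2024, Definition 3). A list *covers* a class of scenarios if it meets the correct group of each of them.

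## 4 Correct selection with two orderings

This section gives a sufficient condition that does not involve the correct group. All proofs are in the Supplementary Materials below.

### 4.1 The skeleton

For small $\varepsilon>0$, put $\gamma=\varepsilon^7$ and
$$
\begin{gathered}
z[l]=l\gamma\quad(l\le k-4),\qquad z[k-3]=3k\gamma,\\
z[k-2]=\varepsilon^2,\qquad z[k-1]=\varepsilon^2+\varepsilon^4,\qquad z[k]=\varepsilon^2+2\varepsilon^4,\\
\alpha[l]=\theta_0^{\exp(-z[l])}.
\end{gathered}\tag{1}
$$
The first $k-4$ values are equally spaced on the log-log scale, as in Lee and Cheung (2009). The last four create a lasting difference between the parameter estimates under the two orderings.

### 4.2 Complementary orderings

**Definition 2 (Complementary orderings).** Write $u_m=\mathcal O_m[k-3]$ and $v_m=\mathcal O_m[k-2]$. Orderings $\mathcal O_1,\mathcal O_2$ are *complementary* under a $\delta$-separated scenario if the following hold.

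- **(C1)** $\mathcal O_1[k]=\mathcal O_2[k]$, $\mathcal O_1[k-1]=v_2$, $\mathcal O_2[k-1]=v_1$ and $u_1\neq u_2$.
- **(C2)** The last five entries of each ordering are overdoses, and $|R(v_1)-R(v_2)|\ge\delta$.
- **(C3)** Let $\{m,m'\}=\{1,2\}$. If $d$ is an underdose placed after $d^*$ by $\mathcal O_m$, and $d'$ is the first overdose after $d$ in $\mathcal O_m$, then
$$\sigma_{m'}(d')-\sigma_{m'}(d)>\sigma_m(d')-\sigma_m(d).$$

Condition (C3) says that wherever one ordering can stall above the MTC, the other spreads the combinations involved further apart.

**Theorem 1.** *There is a constant $p$, depending only on $\theta_0$, with the following property. Let $\mathcal O_1,\mathcal O_2$ be complementary under a $\delta$-separated scenario, and let $0<\varepsilon\le(\delta/k)^p$. Then the POCRM with these two orderings and skeleton (1) satisfies*
$$
\mathrm{pr}\big(x_n=d^*\text{ for all }n>6n_0/\delta\big)\ \ge\ 1-\varepsilon^{-45}\exp(-2\varepsilon^{44}n_0).\tag{2}
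$$

Take $\varepsilon=(\delta/k)^p$. A PCS of $1-\beta$ is then reached with a sample size polynomial in $k/\delta$ and linear in $\log(1/\beta)$. Also, if $n_0$ tends to infinity with the trial size $N$, however slowly, and $n_0\le\delta N/6$, then the PCS tends to one. The orderings and the skeleton stay fixed in this limit.

## 5 Ordering specification

### 5.1 Two drugs

Consider $d_{i,j}$ with $1\le i\le r$ and $1\le j\le c$, where $r,c\ge4$ and $k=rc$. Let $\mathcal R_\delta$ be the class of $\delta$-separated scenarios in which
$$
d_{r-2,c-1}\text{ and }d_{r-1,c-2}\text{ are overdoses},\qquad |R(d_{r,c-1})-R(d_{r-1,c})|\ge\delta .\tag{3}
$$
The first requirement says that the eight combinations strictly above $d_{r-2,c-2}$ are too toxic. The position of the MTC and the shape of the toxicity contour are otherwise free.

To form $\mathcal O_1$, list the grid with $i$ varying fastest. Then move the following five combinations to the end, in this order:
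$$d_{r-1,c-1}\to d_{r-2,c}\to d_{r,c-1}\to d_{r-1,c}\to d_{r,c}.$$
To form $\mathcal O_2$, exchange the roles of the drugs. Thus $j$ varies fastest, and the list ends with
$$d_{r-1,c-1}\to d_{r,c-2}\to d_{r-1,c}\to d_{r,c-1}\to d_{r,c}.$$

**Theorem 2 (Two orderings suffice).** *These orderings are complementary under every $R\in\mathcal R_\delta$. Hence, with skeleton (1) and $\varepsilon\le(\delta/k)^p$, the bound (2) holds throughout $\mathcal R_\delta$.*

### 5.2 More drugs or schedules

Let the combinations be $(i,j,w)$, with the product order and $r,c\ge4$. Here $w$ describes the remaining drugs or schedules, and ranges over a finite partially ordered set with least and greatest elements. Fix one ordering of the values of $w$ and list the corresponding $r\times c$ slices in that order. Within slices, let $i$ vary fastest for $\mathcal O_1$ and $j$ for $\mathcal O_2$. Modify the last slice as in Section 5.1.

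**Theorem 3.** *Suppose that $R$ is $\delta$-separated, that (3) holds in the last slice, and that every combination with $i=r$ or $j=c$ is an overdose. Then these two orderings are complementary, and Theorem 1 applies.*

### 5.3 Lower bounds

We return to two drugs and assume $\delta\le\min(\theta_0,1-\theta_0)/4$. The first bound shows that covering remains expensive under restriction (3).

**Proposition 4.** *Every list that covers $\mathcal R_\delta$ has at least $\binom{r+c-4}{c-1}$ orderings.*

| Grid | $4\times4$ | $6\times6$ | $8\times8$ | $10\times10$ |
|---|---|---|---|---|
| Covering, at least | 4 | 56 | 792 | 11440 |
| Theorem 2 | 2 | 2 | 2 | 2 |

*Table 2: Number of orderings for the class $\mathcal R_\delta$.*

The second shows that the number two in Theorem 2 is optimal. In particular, a large first cohort does not produce correct selection by itself.

**Theorem 5 (One ordering fails).** *For every single ordering and every skeleton, there is $R\in\mathcal R_\delta$ under which the probability that $d^*$ is ever recommended tends to zero as $n_0\to\infty$.*

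## 6 Discussion

Covering the correct groups treats each ordering as a candidate description of the truth. In the POCRM, an ordering also generates data for the others, and this effect can replace an exponentially long list by a pair. The absence of a correct ordering therefore does not, by itself, keep the attainable PCS away from 100%. A bound of that kind must also use the skeleton or the cohort sizes.

The results have three limitations. First, for fixed $n_0$ we bound the limiting error by the exponentially small term in (2). We do not prove that it is zero, and we leave open whether covering is necessary for a limiting PCS of exactly one with fixed cohorts. Second, we do not know whether a bounded number of orderings suffices without (3). Third, the construction is not a clinical recommendation. It skips to the highest combination, uses overdoses to move between candidates, and needs a very large sample for (2) to be informative. How many orderings are needed under escalation restrictions remains open.

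# Supplementary Materials

## S1 Notation

Put $G(q)=\theta_0^{\exp(-q)}$, an increasing function with $G(0)=\theta_0$. Any skeleton can be written as $\alpha[l]=G(z[l])$. With $t=\log a$ and $z_m(d)=z[\sigma_m(d)]$, the working model is $G(z_m(d)-t)$. Define
$$f(y,q)=y\log G(q)+(1-y)\log\{1-G(q)\}.$$
Primes on functions denote derivatives in $q$. Then
$$f'(y,q)=h(q)\{y-G(q)\},\qquad h=\frac{G'}{G(1-G)}>0,\qquad h_0=h(0).$$
With $s=-\log G(q)$, we have $f'(1,q)=s$ and $f'(0,q)=-s/(e^s-1)$. It follows that $f''(y,q)<0$ for all $y\in[0,1]$.

"Time $n$" is the moment after $n$ outcomes, when $x_{n+1}$ is chosen. Let
$$\ell_m(n,t)=\sum_{i\le n}f(Y_i,z_m(x_i)-t),\qquad U_m(n,t)=\sum_{i\le n}f'(Y_i,z_m(x_i)-t).$$
The function $U_m(n,\cdot)$ is increasing, and its zero is the maximum likelihood estimate $t_m(n)$.

Let $\tau_l\in(z[l],z[l+1])$ solve $G(z[l]-\tau_l)+G(z[l+1]-\tau_l)=2\theta_0$, and put $\tau_0=-\infty$, $\tau_k=\infty$. Ordering $m$ recommends $\mathcal O_m[l]$ when $\tau_{l-1}<t_m<\tau_l$.

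## S2 Proof of Theorem 1

The letter $K$, and the constants in $O(\cdot)$ and $\asymp$, are bounded by fixed powers of $k/\delta$ whose exponents depend only on $\theta_0$. They do not depend on $\varepsilon$ or $n_0$. We use finitely many conditions of the form $K\varepsilon\le1$, and these determine $p$.

Put $\xi=\varepsilon^{22}$. We may assume $n_0\ge\varepsilon^{-44}$, as (2) is otherwise trivial. By symmetry, assume $R(v_1)\ge R(v_2)+\delta$. By Taylor's theorem, each $\tau_l$ lies in the middle fifth of $(z[l],z[l+1])$.

### Step 0. A good event

The *type* of a stage 2 patient consists of the selected ordering and the two recommended positions. The first cohort forms one further type. There are at most $2k^2+1$ types, and the type determines the combination given.

Draw the successive outcomes at $d^*$ in advance, and let $V_j$ be the sum of the first $j$ of them minus $j\theta_0$. Let $E$ be the event that:

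- for every type and every $n\ge n_0$, the sum of $Y_i-R(x_i)$ over patients $i\le n$ of that type is at most $\xi n$ in absolute value;
- $|V_j|\le\xi(n_0+j)$ for every $j\ge0$.

A patient's type is fixed before the outcome is seen. The Azuma–Hoeffding inequality therefore gives
$$\mathrm{pr}(E^c)\le 2(2k^2+2)\sum_{n\ge n_0}e^{-2\xi^2n}\le\varepsilon^{-45}e^{-2\varepsilon^{44}n_0}.$$

The rest of the proof is deterministic on $E$. The first cohort contains both outcomes. In any time interval up to $6n_0/\delta$, and for any set of types, replacing $Y_i$ by $R(x_i)$ changes the sum of outcomes by $O(\xi n_0)$.

Suppose $d^*=d_{\min}$. While only $d_{\min}$ has been used, both orderings fit its observed proportion exactly, so $t_m=z[1]+O(\xi)<\tau_1$. Every patient then receives $d^*$. From now on, assume that $d_{\min}$ is an underdose.

### Step 1. Likelihood estimates

In this step all times lie between $n_0$ and $6n_0/\delta$, and the estimates at those times lie in $[0,2\varepsilon^2]$. The slope of $U_m(n,\cdot)$ on $[-1,1]$ is $\asymp n_0$, so one patient changes $t_m$ by $O(1/n_0)$.

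For $n'\le n''$, the score equations and the mean value theorem give
$$
\sum_{n'<i\le n''}f'\big(Y_i,z_m(x_i)-t_m(n'')\big)=I\,\{t_m(n')-t_m(n'')\},\qquad I\asymp n_0 .\tag{4}
$$
Also $f'(Y,q)=h_0(Y-\theta_0)+O(|q|)$. If all patients in $(n',n'']$ receive overdoses, it follows that
$$
\frac{n''-n'}{Kn_0}-K\xi\ \le\ t_m(n')-t_m(n'')\ \le\ \frac{K(n''-n')}{n_0}.\tag{5}
$$

At time $n$, let $N(d)$ count the patients given $d$, and let $W(d)$ be their sum of $Y_i-\theta_0$. Define
$$\Delta(d)=z_1(d)-z_2(d),\qquad B=W(v_2)-W(v_1),\qquad D(n)=\max_t\ell_1(n,t)-\max_t\ell_2(n,t).$$
By (C1), $\Delta(v_2)=-\Delta(v_1)=\varepsilon^4$. The first and last combinations have $\Delta=0$, and all others have $|\Delta|\le3k\gamma$.

Suppose that $N(v_1)+N(v_2)=O(\varepsilon^2n_0)$. We claim that
$$
D(n)=h_0\varepsilon^4B+h_0\sum_{d\ne v_1,v_2}\Delta(d)W(d)+O(\varepsilon^8n_0)\tag{6}
$$
and, for some $J\asymp n_0$,
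$$
J\,(t_1-t_2)=\varepsilon^4\big[h_0G'(0)\{N(v_2)-N(v_1)\}-h'(0)B\big]+O(\varepsilon^7n_0).\tag{7}
$$

For (6), note that $D(n)$ lies between the values of $\ell_1(n,t)-\ell_2(n,t)$ at $t=t_2$ and $t=t_1$. At either point, patient $i$ contributes $\Delta(x_i)\{h_0(Y_i-\theta_0)+O(\varepsilon^2)\}$.

For (7), subtract the two score equations. This gives $\sum_i\iota_i\{\Delta(x_i)-(t_1-t_2)\}=0$, where, for some $q_i=O(\varepsilon^2)$,
$$\iota_i=-f''(Y_i,q_i)=h_0G'(0)-h'(0)(Y_i-\theta_0)+O(\varepsilon^2).$$
Take $J=\sum_i\iota_i$. In particular, (7) gives $|t_1-t_2|=O(\varepsilon^6)$.

### Step 2. The two estimates separate

Let $n_1$ be the first time from $n_0$ onwards with $t_1\le\tau_{k-1}$. Until then only the first and last combinations are used. Hence $t_1=t_2$ and
$$U_1(n,\tau_{k-1})=h_0\big[n_0\{R(d_{\min})-\theta_0\}+(n-n_0)\{R(\mathcal O_1[k])-\theta_0\}\big]+O(\varepsilon^2n).$$
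This is negative at $n_0$ and would be positive at $\lfloor3n_0/\delta\rfloor$. Thus $n_0<n_1\le3n_0/\delta$, and $t_m(n_1)=\tau_{k-1}+O(1/n_0)$.

Let $n_2$ be the first later time with $\min(t_1,t_2)\le z[k-3]$. Patients in $(n_1,n_2]$ receive overdoses. Induction using (5) shows that both estimates stay in $[0,2\varepsilon^2]$ and that $n_2-n_1=O(\varepsilon^2n_0)$. On $[n_1,n_2]$, equation (6) becomes
$$D=h_0\varepsilon^4B+O(\varepsilon^8n_0).$$

By (5), both estimates are below $\tau_{k-2}$ after the first $O(\varepsilon^4n_0)$ of these patients. From then until $n_2$, ordering $m$ recommends $v_m$ or $u_m$. On any stretch where $B>K\varepsilon^4n_0$, ordering 1 is selected, so $v_2$ is not given and $B$ rises by at most $O(\xi n_0)$. The symmetric statement holds for $-B$. Therefore
$$B=O(\varepsilon^4n_0)\quad\text{on }[n_1,n_2].\tag{8}$$

Let $s_1,s_2,s_3$ be the first times after $n_1$ at which $t_1$ is at most $0.9\varepsilon^2$, $0.8\varepsilon^2$ and $0.7\varepsilon^2$. They precede $n_2$, and their successive differences are $\asymp\varepsilon^2n_0$. On $[s_1,s_3]$, ordering $m$ recommends $v_m$. Together with (8), this has two consequences:

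- Ordering 2 is selected at some time in $[s_2,s_3)$. Otherwise $B$ would fall by order $\varepsilon^2n_0$.
- On $[s_2,n_2]$, both $W(v_1)$ and $W(v_2)$ are $\asymp\varepsilon^2n_0$.

Write $\rho_m=R(v_m)-\theta_0$. Since $N(v_m)=W(v_m)/\rho_m+O(\xi n_0)$,
$$N(v_2)-N(v_1)=W(v_1)(\rho_2^{-1}-\rho_1^{-1})+O(\varepsilon^4n_0),$$
where $\rho_2^{-1}-\rho_1^{-1}\ge\delta$. By (7), on $[s_2,n_2]$,
$$\varepsilon^6/K\le t_1-t_2\le K\varepsilon^6.\tag{9}$$

### Step 3. The search interval

Put $\nu=\sigma_2(d^*)$, so that $2\le\nu\le k-5$, and $z^*=z[\nu]$. Let $\kappa=\theta_0-G(-\gamma/3)\asymp\gamma$, and let $j_0$ minimise $V_j+\kappa j$ over $j\ge0$. On $E$ the minimum exists and is at most zero. Hence
$$j_0=O(\varepsilon^{15}n_0),\qquad V_{j_0+j}-V_{j_0}\ge-\kappa j\quad(j\ge0).\tag{10}$$

Let $T$ be the time at which $d^*$ is chosen for the $(j_0+1)$th time, with $T=\infty$ if this never happens. Note that $T\ge n_2$. Let $n_3$ be the smallest of
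$$T,\qquad n_2+\lfloor n_0/2\rfloor,\qquad\inf\{n\ge n_2:t_2(n)\le z^*\}.$$
Then $n_3\le2n_1\le6n_0/\delta$. Our aim is to show that $n_3=T$ and $t_2(T)>z^*$.

We use the following *barrier property*. Suppose that $l\le k-3$, that $\mathcal O_2[l]$ is an overdose, and that ordering 1 keeps recommending an overdose. Then, once $t_2\le z[l]$, it cannot reach $z[l]+\gamma/3$. Indeed, from its last visit at or below $z[l]$, every patient would have received an overdose, contradicting (5).

On $[n_2,n_3]$, we have $0<t_2\le4k\gamma$, relation (9) holds, and ordering 1 recommends $u_1$. This follows by induction on time. While these statements hold, neither $v_1$ nor $v_2$ is given, so (7) preserves (9). The barrier at $l=k-3$ preserves the upper bound on $t_2$, and the definition of $n_3$ gives the lower bound. Finally, $t_1\asymp\varepsilon^6$ lies in $(\tau_{k-4},\tau_{k-3})$.

### Step 4. The MTC cannot be passed

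Call a patient *active* if ordering 2 was selected and the combination given was not $d^*$. Put $L=\lceil\varepsilon^8n_0\rceil$.

**Claim.** *There are no $L$ consecutive inactive patients in $(s_3,n_3]$.*

Suppose there are, and let $n'+1$ be the last active patient before them. By Step 2, $n'\ge s_2$. Also $D(n')\le0$. Of the next $L$ patients, at most $j_0$ receive $d^*$, and the others are allocated under ordering 1. So $D(n'')\ge0$ for some $n''\in[n'+L/2,n'+L]$.

By optimality of the estimates,
$$
D(n'')\le D(n')+\sum_{n'<i\le n''}\big\{f(Y_i,z_1(x_i)-t_1(n''))-f(Y_i,z_2(x_i)-t_2(n'))\big\}.
$$
Patients allocated under ordering 1 receive $d\in\{u_1,v_1\}$. By (9), the two arguments of $f$ then differ by
$$e(d)=\Delta(d)-\{t_1(n'')-t_2(n')\}\le-\varepsilon^6/K .$$
If $M$ of these patients receive $d$, their terms total
$$e(d)\big[h_0\{R(d)-\theta_0\}M+O(\varepsilon^2M+\xi n_0)\big].$$
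At most $j_0+1$ other terms remain, and each is $O(1)$. Thus
$$D(n'')\le-\varepsilon^{14}n_0/K+O(\varepsilon^{15}n_0)<0,$$
which is a contradiction. This proves the claim.

If $t_2(n_3)\le z^*$, then $t_2$ has crossed $(z^*,z^*+\gamma/3)$. The crossing takes at least $\gamma n_0/K>L$ consecutive patients. Ordering 2 recommends $d^*$ throughout it, so none of them is active. The claim rules this out, and hence $t_2(n_3)>z^*$.

### Step 5. The search cannot stall

We show that, for $n_2\le n\le n_3$,
$$
\sum_{n_2<i\le n}\Delta(x_i)(Y_i-\theta_0)\ \ge\ \tfrac12\gamma\delta\,(n-n_2)-O(\gamma^2n_0).\tag{11}
$$

List the positions of the overdoses of $\mathcal O_2$ in $(\nu,k-3]$ as $l_1>\dots>l_s$, and put $l_{s+1}=\nu$. By (C2), $l_1=k-3$ and $l_2=k-4$. Divide the times $[n_2,n)$ into at most $s$ periods, where period $b$ begins when $t_2\le z[l_b]$ for the first time. By the barrier property, during period $b$,
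$$z[l_{b+1}]<t_2<z[l_b]+\gamma/3 .$$
Its patients therefore receive $u_1$ or some $\mathcal O_2[l]$ with $l_{b+1}\le l\le l_b$.

For these patients, the arguments in (4) with $m=2$ are $O(\gamma)$. On any subinterval of the period,
$$
h_0\sum_{n'<i\le n''}(Y_i-\theta_0)=I\{t_2(n')-t_2(n'')\}+O\big(\gamma(n''-n')\big)=O(\gamma n_0).\tag{12}
$$

Call a patient of period $b$ *exceptional* if allocated under ordering 2 to $\mathcal O_2[l_{b+1}]$. We first show that there are $O(\gamma n_0)$ exceptional patients. For $b=s$ there are at most $j_0$.

For $b<s$, consider the maximal stretches of the period during which ordering 2 recommends position $l_{b+1}$. Each, except possibly the last, begins with $t_2\le\tau_{l_{b+1}}$ and ends with $t_2\ge\tau_{l_{b+1}}$. Adding the first equality of (12) over these stretches bounds their total of $Y_i-\theta_0$ from above by $O(\gamma n_0)$. Their patients all receive overdoses, and they are specified within the period by their types. On $E$, the same total is therefore at least $\delta$ times their number, minus $O(\xi n_0)$. This gives the required count.

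Now put $d'=\mathcal O_2[l_b]$ and $\phi=\Delta(d')-\gamma/2$. A non-exceptional patient receives one of the following:

- The overdose $d'$, for which $\Delta(d')-\phi=\gamma/2$.
- The overdose $u_1$. Here $\Delta(u_1)\ge2k\gamma$, whereas $\Delta(d')\le k\gamma$ unless $d'=u_1$. So $\Delta(u_1)-\phi\ge\gamma/2$.
- An underdose $d$ strictly between positions $l_{b+1}$ and $l_b$. Then $l_b\le k-4$, and (1) and (C3) give $\Delta(d')-\Delta(d)\ge\gamma$. So $\Delta(d)-\phi\le-\gamma/2$.

In each case, $\{\Delta(x_i)-\phi\}\{R(x_i)-\theta_0\}\ge\gamma\delta/2$. All these values of $\Delta$, and $\phi$, are $O(\gamma)$. Over the period, write
$$\sum\Delta(x_i)(Y_i-\theta_0)=\sum\{\Delta(x_i)-\phi\}(Y_i-\theta_0)+\phi\sum(Y_i-\theta_0).$$
The last term is $O(\gamma^2n_0)$ by (12). The exceptional patients and the replacement of $Y_i$ by $R(x_i)$ also contribute $O(\gamma^2n_0)$. Summing over the periods proves (11).

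By (6), (8) and (11),
$$D(n)\ge\tfrac12h_0\gamma\delta(n-n_2)-O(\varepsilon^8n_0).$$
This is positive when $n_2+n_0/4\le n\le n_3$, so ordering 1 is selected at all those times. The claim in Step 4 now gives $n_3-n_2\le n_0/4+L+1<\lfloor n_0/2\rfloor$. Hence $n_3=T$.

### Step 6. The design stays at the MTC

At time $T$, ordering 1 recommends $u_1\ne d^*$, so ordering 2 is selected. Define
$$\Lambda_m(q)=\ell_m\big(T,z_m(d^*)-q\big),$$
and let $q_m$ be its maximiser. We have
$$\Lambda_1(q_1)\le\Lambda_2(q_2),\qquad-\gamma<z^*-\tau_\nu\le q_2<0,\qquad -q_1\asymp\varepsilon^6 .$$
Moreover, $-\Lambda_m''\asymp n_0$ on $[-1/2,1/2]$.

Suppose that the next $j\ge1$ patients receive $d^*$, with mean outcome $\bar Y$. We show that the following patient does too. By (10) and $E$,
$$\bar Y\ge G(-\gamma/3),\qquad j(\bar Y-\theta_0)\le K\xi(n_0+j).$$
The updated log-likelihood is $\Lambda_m(q)+jf(\bar Y,q)$. Let $\hat q_m$ be its maximiser. Its derivative at $\gamma/3$ is at most $(n_0+j)(K\xi-\gamma/K)<0$, so $\hat q_m<\gamma/3$ for both $m$.

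By strict concavity, $\hat q_2$ lies between $q_2$ and $G^{-1}(\bar Y)\ge-\gamma/3$, strictly so unless these coincide. Thus $z^*-\tau_\nu<\hat q_2<\gamma/3$, and ordering 2 still recommends $d^*$. To see that it is still selected, consider two cases.

*Case 1: $\hat q_1\le-\gamma$.* We have
$$f(\bar Y,0)-f(\bar Y,-\gamma)\ge\int_{-\gamma}^0h(q)\{G(-\gamma/3)-G(q)\}\,dq=\tfrac16h_0G'(0)\gamma^2+O(\gamma^3)>0 .$$
By concavity, $f(\bar Y,q_2)>f(\bar Y,\hat q_1)$. Also $\Lambda_2(q_2)\ge\Lambda_1(\hat q_1)$. So ordering 2 fits strictly better.

*Case 2: $-\gamma<\hat q_1<\gamma/3$.* The curvature bounds give
$$\Lambda_1(\hat q_1)\le\Lambda_1(q_1)-\varepsilon^{12}n_0/K,\qquad\Lambda_2(\hat q_1)\ge\Lambda_2(q_2)-K\varepsilon^{14}n_0 .$$
Hence $\Lambda_2(\hat q_1)>\Lambda_1(\hat q_1)$, and ordering 2 again fits strictly better.

By induction, every patient after time $T\le6n_0/\delta$ receives $d^*$. ∎

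## S3 Proofs of Theorems 2 and 3

In each ordering, the five moved combinations form an upper set and are listed compatibly with the partial order. So both lists are orderings. Condition (C1) is immediate, and (C2) follows from (3). By symmetry, it suffices to check (C3) for $m=1$.

**Proof of Theorem 2.** First let $d_{i,j}$ be any underdose with $i<r$. It is not moved in either ordering. In $\mathcal O_2$, another combination lies between $d_{i,j}$ and $d_{i+1,j}$: take $d_{i+1,1}$ if $j\ge2$, and $d_{i,2}$ if $j=1$. Neither is moved, since $c\ge4$. Thus
$$\sigma_2(d_{i+1,j})-\sigma_2(d_{i,j})\ge2.\tag{13}$$

Now let $d=d_{i,j}$ be an underdose placed after $d^*=d_{i^*,j^*}$ by $\mathcal O_1$. Monotonicity forces $j>j^*$, so $d_{r,j}$ is an overdose. If $j\le c-2$, this overdose ends the unmoved part of row $j$. If $j=c-1$, the unmoved part ends with $d_{r-2,c-1}$, an overdose by (3).

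Whenever the next overdose $d'$ lies in the unmoved part of row $j$, summing (13) from $d$ to $d'$ gives (C3). The only other possibility is that $j=c$ and $d'=d_{r-1,c-1}$, which has position $k-4$ in both orderings. In that case $i\le r-3$, and
$$\sigma_1(d)-\sigma_2(d)=(k-r-2+i)-ic=(r-i)(c-1)-2>0 .$$
This is again (C3). ∎

**Proof of Theorem 3.** Every underdose $(i,j,w)$ has $i<r$ and $j<c$. The unmoved part of its row ends with an overdose. Inequality (13) holds within each slice, and summing it gives (C3). ∎

## S4 Proofs of the lower bounds

All scenarios below can be realised in $\mathcal R_\delta$. Give the underdoses increasing values in $[\delta,\theta_0-\delta]$. Give $d_{r,c-1}$ and $d_{r,c}$ increasing values in $[\theta_0+3\delta,1)$, and the other overdoses increasing values in $[\theta_0+\delta,\theta_0+2\delta]$.

**Proof of Proposition 4.** Take $d^*=d_{r-2,1}$. For integers $r-3=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_c\ge0$, let the underdoses be the $d_{i,j}$ with $i\le\lambda_j$. This gives $\binom{r+c-4}{c-1}$ scenarios with the same MTC and different sets of underdoses. An ordering places just one set before $d^*$, so it is in the correct group of at most one of them. ∎

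**Proof of Theorem 5.** Here constants may depend on the skeleton and the scenario, and we drop the subscript $m$. Exchanging the drugs if necessary, assume that $d_{2,1}$ precedes $d_{1,2}=\mathcal O[l]$. Put $\tau=\tau_{l-1}$. Choose $R(d_{1,1})\in[\delta,2\delta]$ so that the solution $t_0$ of $G(z[1]-t_0)=R(d_{1,1})$ differs from $\tau$. With probability tending to one, the first cohort contains both outcomes.

*Case 1: $t_0<\tau$.* Let $d^*=d_{1,2}$, and let $d_{1,1}$ be the only underdose. Then $R(\mathcal O[l'])>G(z[l']-\tau)$ for every $l'<l$. While only these positions are used, the increments of $U(n,\tau)$ are bounded and have conditional mean at least a positive constant. By the Azuma–Hoeffding inequality and a union bound, with probability tending to one, $U(n,\tau)>0$ for all $n\ge n_0$. On this event $t(n)<\tau$ always, and $d^*$ is never recommended.

*Case 2: $t_0>\tau$.* Let $d^*=d_{2,1}$, and let $d_{1,1}$ and $d_{1,2}$ be the only underdoses. Fix $\tau'\in(\tau,\min\{t_0,z[l]\})$. With probability tending to one, $t(n_0)>\tau'$.

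For $d^*$ to be recommended, there must then be a first time $n''$ with $t(n'')\le\tau$. Let $n'\ge n_0$ be the last earlier time with $t(n')\ge\tau'$. The slope of $U(n',\cdot)$ on $[\tau,\tau']$ is at least a constant times $n'$. Hence $U(n',\tau)\le-\mu n'$ for some constant $\mu>0$.

Patients $n'+2,\dots,n''$ all receive $d_{1,2}$. Their increments of $U(\cdot,\tau)$ are bounded and have negative mean, because $R(d_{1,2})<\theta_0<G(z[l]-\tau)$. Yet they must total at least $\mu n'-O(1)$, since $U(n'',\tau)\ge0$. For each fixed $n'$, the probability that such a random walk ever rises this far is exponentially small in $n'$. The sum of these probabilities over $n'\ge n_0$ tends to zero. ∎
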